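\documentclass{article}

\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\brho}{\boldsymbol\rho}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbf e}

\title{Particle path recovery from measure flows of finite Fisher information}
\author{Claude}
\date{Autonomous unpublished manuscript}

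\begin{document}

\maketitle

\begin{abstract}
A flow of probability measures carries a canonical minimum-energy velocity field, which in Bayes Hilbert coordinates comes from a weighted elliptic problem. We ask when this field determines the paths of individual particles. We prove that it does whenever the transport action and the time-integrated Fisher information are finite: there is then exactly one process of least action with the prescribed marginals, and it is a deterministic, almost everywhere invertible flow. The result holds on Euclidean space and on the torus in every dimension. It requires no bounds on the density and no regularity of the velocity beyond square integrability.

Under a bound on the same two quantities, weak recovery of an admissible measure flow implies recovery of its particle paths, even though the velocities need not converge strongly. The method also gives existence and uniqueness of the Bohmian flow for Schr\"odinger wave functions of finite energy.

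One derivative of the log-density is the exact threshold. In every dimension $d\ge2$ we construct a loop of densities with continuous canonical velocity, Lipschitz in space up to a logarithmic factor, for which no process of least action is deterministic. Up to a prescribed error in total variation, the least-action processes of this single loop realize every coupling of the initial and final laws.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the recovery of particle trajectories from the evolution of their law. Let $\nu_0$ be a uniform reference measure, and write a positive law in Bayes Hilbert coordinates \citep{vdB} as
\[
\rho_h=\frac{e^h}{\int e^h\,\d\nu_0}\,\nu_0,\qquad \int h\,\d\nu_0=0 .
\]
\citet{MdH} attach to a regular path $h(t)$ the minimum-energy velocity $v=\nabla\psi$, where $-\nabla\cdot(\rho\nabla\psi)=\partial_t\rho$. Its kinetic energy is their transport form $\mathfrak g_h(\dot h,\dot h)$. They reconstruct the path from sensor data by penalizing this energy, the $L^2$ norm of $\dot h$, and the $H^s$ norm of $h$ with $s>d$. The velocity says which particle goes where only if the equation $\dot\gamma=v(t,\gamma)$ has a flow. That information can be recovered only if the flow depends continuously on the measure path. We find the spatial regularity at which these two properties hold for all paths of finite transport action.

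The answer is one derivative, in every dimension. Suppose that
\begin{equation}\label{eq:main-condition}
\int_0^T\!\!\int\bigl(|v|^2+|\nabla\log\rho|^2\bigr)\,\d\rho_t\,\d t<\infty .
\end{equation}
We show that, among all processes with marginals $\rho_t$, exactly one minimizes the expected kinetic action, and that it is induced by a flow map (Theorem~\ref{thm:main}). This is a counterpart of Brenier's theorem for a continuum of marginals. In Bayes Hilbert terms, \eqref{eq:main-condition} retains the transport penalty, drops the penalty on $\dot h$, and lowers $s>d$ to $s=1$. The density may vanish or be unbounded. For densities bounded above and below, the flow map is uniformly continuous with respect to weak convergence of the laws on each sublevel set of \eqref{eq:main-condition} (Corollary~\ref{cor:recovery}).

Below one derivative, the measure flow can lose almost all information about its particles. We construct a path of finite action, bounded in $H^s$ for every $s<1$, that has no deterministic realization of least action. For this path, any measure-preserving rearrangement of the domain is carried out, with probability as close to one as was prescribed, by some process of least action (Theorem~\ref{thm:counter}).

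The difficulty in the positive result is that \eqref{eq:main-condition} controls no derivative of $v$. The gradient structure takes the place of regularity. At each spatial scale, a gradient velocity is the time derivative of a small displacement computed from the density, up to an error that is bilinear in $v$ and $\nabla\log\rho$. We remove these displacements one scale at a time by changes of variables. They cannot be removed everywhere, since the composition need not be bi-Lipschitz. To compare two particles at distance $2^{-N}$, we remove only those whose gradient is at most of order $1/N$. The total cost is of order $N$, which is just small enough for an Osgood argument.

Section~\ref{sec:flows} introduces measure flows and their lifts to path space. Section~\ref{sec:normal-form} constructs the change of variables. Section~\ref{sec:recovery} proves uniqueness and stability of particle paths and applies the results to Bohmian mechanics. Section~\ref{sec:failure} gives the counterexample.

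\subsection{Related work}

Every measure flow of finite action has a unique minimal velocity, and at least one process of least action supported on its integral curves \citep{AGS,Lisini}. That theory does not say whether the process is unique or deterministic. For two marginals, absolute continuity gives both properties \citep{Brenier,McCann}. On the line, \citet{BJ} select a canonical process by using the order structure. \citet{Nakano} computes the minimal velocity from a continuum of marginals, and compositions of optimal couplings between snapshots are used to infer trajectories in \citet{Schiebinger}. Corollary~\ref{cor:chain} identifies the limit of such compositions in the unregularized, mass-conserving case.

The general theory of flows of rough fields requires one derivative of the velocity in a Sobolev or $BV$ sense \citep{DL,Ambrosio,BB}. The closest result to ours is that of \citet{BC}, in which $\nabla v$ is a singular integral of an integrable function. It applies to a gradient field with $\nabla\cdot v\in L^1$. This follows from \eqref{eq:main-condition} if one also assumes that $h$ is bounded and $\dot h$ is integrable. Under \eqref{eq:main-condition} alone, the divergence need not be a measure. Our logarithmic two-point estimate and summation over scales follow ideas of \citet{CDL}, \citet{Jabin} and \citet{BC}. Improving a drift by a change of variables goes back to \citet{Zvonkin}, and our correctors resemble discrete steps of the heat-flow map of \citet{KM}. Other sources of cancellation below one derivative are Hamiltonian structure \citep{CJ} and randomness \citep{CHR}.

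Condition \eqref{eq:main-condition} is the hypothesis under which \citet{Carlen} constructed the diffusions of stochastic mechanics. Our theorem is its counterpart without noise. Deterministic Bohmian trajectories were constructed by \citet{Berndl} and \citet{TT} for wave functions that are classically differentiable away from the singularities of the potential. We know of no previous uniqueness result in the energy space. The weak form of irrotationality that we use appears in quantum hydrodynamics \citep{AM}.

Smooth loops of densities can rearrange particles. This is the holonomy of optimal transport studied by \citet{AGa,AGb}. Our counterexample needs a quantitative version, which we obtain from the classical Stokes drift of a travelling wave. The cascade of shears built from it follows the constructions of \citet{Aizenman}, \citet{Depauw} and \citet{CCS} for divergence-free fields. Those fields have constant density and hence zero canonical velocity, so they do not themselves answer our question. Routing through a random intermediate point is an idea of \citet{VB}.

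\section{Measure flows and their particle realizations}\label{sec:flows}

Throughout, $\Omega$ is $\R^d$ or $\T^d=\R^d/\mathbb Z^d$. Functions and measures on the torus are regarded as periodic objects on $\R^d$, and $\nu_0$ denotes its uniform measure. We identify absolutely continuous measures with their Lebesgue densities.

\subsection{Transport action and Fisher information}

A \emph{measure flow} is a narrowly continuous curve $(\rho_t)_{t\in[0,T]}$ of probability measures on $\Omega$ with finite second moments. Write $\brho=\rho_t\,\d t$. A \emph{velocity} for $\rho$ is a Borel field $v\in L^2(\brho;\R^d)$ such that
\[
\partial_t\rho+\nabla\cdot(\rho v)=0
\]
in distributions. If a velocity exists, there is a unique one for which $v_t$ lies in the $L^2(\rho_t)$-closure of $\{\nabla\varphi:\varphi\in C_c^\infty(\Omega)\}$ for a.e.\ $t$, and it has the least norm \citep[Sections~8.3--8.4]{AGS}. We call it the \emph{canonical velocity}.

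\begin{definition}[Transport action and Fisher information]
With $v$ the canonical velocity, set
\[
\mathcal A[\rho]:=\int|v|^2\,\d\brho,\qquad
\mathcal I[\rho]:=\int|u|^2\,\d\brho .
\]
The second definition requires that $\rho_t\in W^{1,1}(\Omega)$ and $\nabla\rho_t=u_t\rho_t$ for a.e.\ $t$. Each quantity is $+\infty$ if the corresponding field does not exist.
\end{definition}

For a regular Bayes Hilbert path on the torus,
\[
\mathcal A=\int_0^T\mathfrak g_{h(t)}(\dot h(t),\dot h(t))\,\d t,\qquad
\mathcal I=\int_0^T\|\nabla h(t)\|_{L^2(\rho_t)}^2\,\d t .
\]
We use the gradient structure only through the following weaker property.

\begin{definition}[Finite-energy pair]\label{def:pair}
Let $\rho$ be a narrowly continuous curve of probability measures, with no moment assumption, and let $v$ be a velocity for it. We call $(\rho,v)$ a \emph{finite-energy pair} if $\mathcal I[\rho]<\infty$ and, for a.e.\ $t$,
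\begin{equation}\label{eq:curl}
\partial_i(\rho v^k)-\partial_k(\rho v^i)=\rho\,\omega_{ik},\qquad 1\le i,k\le d,
\end{equation}
for a matrix field $\omega\in L^1(\brho)$. Its energy is $\mathcal E:=\int(|v|^2+|u|^2+|\omega|)\,\d\brho$.
\end{definition}

\begin{lemma}[Canonical pairs]\label{lem:canonical}
If $\mathcal A[\rho]+\mathcal I[\rho]<\infty$, then $\rho$ and its canonical velocity form a finite-energy pair, with $\mathcal E\le2(\mathcal A+\mathcal I)$.
\end{lemma}

\begin{proof}
For $v=\nabla\varphi$ with $\varphi$ smooth, \eqref{eq:curl} holds with $\omega_{ik}=u^iv^k-u^kv^i$. If $u_t\in L^2(\rho_t)$, both sides are continuous, as distributions, with respect to $v\in L^2(\rho_t)$. Finally, $|\omega|\le|u|^2+|v|^2$.
\end{proof}

\subsection{Least-action lifts}

\begin{definition}[Lifts]
A \emph{lift} of $\rho$ is a probability measure $P$ on $C([0,T];\Omega)$ under which $\gamma(t)$ has law $\rho_t$ for every $t$. Its \emph{action} is $\E_P\int_0^T|\dot\gamma|^2\,\d t$, the integral being infinite off $H^1$. It is a lift \emph{along $v$} if almost every $\gamma$ is an integral curve, that is,
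\[
\gamma(t)=\gamma(0)+\int_0^tv(\tau,\gamma(\tau))\,\d\tau\qquad\text{for all }t .
\]
It is \emph{deterministic} if $P=X_\#\rho_0$ for a Borel map $x\mapsto(X_t(x))_{t\in[0,T]}$ with $X_0=\id$.
\end{definition}

The superposition principle \citep[Theorem~8.2.1]{AGS} states that every velocity $v$ admits a lift along $v$.

\begin{lemma}[Characterization of least action]\label{lem:least}
If $\mathcal A[\rho]<\infty$, the least action of a lift is $\mathcal A[\rho]$. It is attained exactly by the lifts along the canonical velocity.
\end{lemma}

\begin{proof}
Let $P$ be a lift of finite action. Differentiating $\E_P\varphi(\gamma(t))=\int\varphi\,\d\rho_t$ gives
$\E_P[\dot\gamma\cdot\nabla\varphi(\gamma)]=\int v_t\cdot\nabla\varphi\,\d\rho_t$ for a.e.\ $t$, simultaneously for a countable $C^1$-dense family of test functions. By density we may replace $\nabla\varphi$ by $v_t$. Hence
\[
\E_P\int_0^T|\dot\gamma|^2\,\d t=\mathcal A[\rho]+\E_P\int_0^T|\dot\gamma-v(t,\gamma)|^2\,\d t .
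\]
The superposition principle gives a lift for which the last term vanishes.
\end{proof}

\begin{lemma}[From path laws to flow maps]\label{lem:maps}
Suppose that $X^k_\#\mu^k\to X_\#\mu$ narrowly on $C([0,T];\Omega)$, where $X^k_0=X_0=\id$ and $\mu^k\ge c\mu$ for a fixed $c>0$. Then $\sup_t\dist(X^k_t,X_t)\to0$ in $\mu$-measure.
\end{lemma}

\begin{proof}
By Lusin's theorem, $X$ is continuous on a compact set $Q$ with $\mu(Q)>1-\eps$. The set of curves with $\gamma(0)\in Q$ and $\sup_t\dist(\gamma(t),X_t(\gamma(0)))\ge\eps$ is closed and null for $X_\#\mu$. Its measure under $X^k_\#\mu^k$, and hence under $X^k_\#\mu$, tends to zero.
\end{proof}

\section{A normal form for finite-energy pairs}\label{sec:normal-form}

Fix a finite-energy pair. In this section, estimates hold for a.e.\ $t$ and every $x\in\R^d$. Convolutions and compositions act on the space variable. Constants depend only on $d$ and on the number of derivatives taken.

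\subsection{Weighted averages}

For $j\ge0$ let $\ell_j=2^{-j}$, and define
\[
\eta(x):=c_d\,e^{-\sqrt{1+|x|^2}},\qquad \eta_j:=\ell_j^{-d}\eta(\cdot/\ell_j),
\]
with $\int\eta=1$. The exponential tail gives
\begin{equation}\label{eq:kernel}
|\nabla^n\eta|\le C\eta,\qquad \eta(y)\le e^{|x-y|}\eta(x).
\end{equation}
These inequalities will replace any lower bound or doubling assumption on $\rho$. Set
\[
p_j:=\eta_j*\rho,\qquad A_jf:=\frac{\eta_j*(f\rho)}{p_j},\qquad b_j:=A_jv .
\]
The function $p_j$ is positive and continuous in $(t,x)$. We call $b_j$ the \emph{coarse velocity} at scale $\ell_j$.

\begin{lemma}[Properties of the averages]\label{lem:averages}
The following hold.
\begin{enumerate}
\item[(i)] If $f\ge0$, then $A_jf(y)\le e^{2|x-y|/\ell_j}A_jf(x)$.
\item[(ii)] $\|\sup_jA_j|f|\|_{L^2(\brho)}\le C\|f\|_{L^2(\brho)}$.
\item[(iii)] For $f\in L^1(\brho)$, one has $\|A_jf\|_{L^1(\brho)}\le C\|f\|_{L^1(\brho)}$ and $A_jf\to f$ in $L^1(\brho)$.
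\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:kernel}.

Since $\eta$ is radially decreasing, $A_j|f|(x)$ is a convex combination of $\rho_t$-averages of $|f|$ over balls centered at $x$. The centered maximal operator of any Radon measure on $\R^d$ is bounded on $L^2$ of that measure, with a constant depending only on $d$ \citep[Theorem~2.19]{Mattila}. This proves (ii) on $\R^d$. On the torus, apply this result to a bounded number of period cells for radii at most $\sqrt d$. Averages over larger balls are at most $C\int_{\T^d}|f|\,\d\rho_t$.

If $Q$ is a cube of side $\ell_j$, then $p_j\ge c\,\ell_j^{-d}\rho_t(Q)$ on $Q$, so $\int_Qp_j^{-1}\,\d\rho_t\le C\ell_j^d$. Summing over a grid of cubes gives $\eta_j*(\rho/p_j)\le C$. Fubini's theorem now gives the bound in (iii). For bounded $f$, convergence follows from Lebesgue differentiation and dominated convergence. The general case follows by density.
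\end{proof}

Put
\[
V_j:=A_j|v|+A_{j+1}|v|,\qquad U_j:=A_j|u|,\qquad Z_j:=A_j|\omega|,
\]
and let $V:=\sup_jV_j$ and $U:=\sup_jU_j$. By Lemma~\ref{lem:averages},
\begin{equation}\label{eq:integrable}
\int(V^2+U^2+Z_j)\,\d\brho\le C\mathcal E,
\end{equation}
and each $g\in\{V_j,U_j,Z_j\}$ varies slowly at scale $\ell_j$:
\begin{equation}\label{eq:slow}
g(y)\le e^{4|x-y|/\ell_j}g(x).
\end{equation}
We write $f=O_j(g)$ if $|\nabla^nf|\le C_n\ell_j^{-n}g$ for every $n\ge0$. This notation respects products. By \eqref{eq:kernel} and the quotient rule,
\begin{equation}\label{eq:rule}
\kappa=O_j(\eta_j)\quad\Longrightarrow\quad\frac{\kappa*(f\rho)}{p_j}=O_j(A_j|f|).
\end{equation}
In particular, $b_j$ and $b_{j+1}$ are $O_j(V_j)$.

\subsection{Single-scale correctors}

The radial field
\[
k(x):=\int_1^2\lambda^{d-1}x\,\eta(\lambda x)\,\d\lambda
\]
has divergence $\int_1^2\partial_\lambda(\lambda^d\eta(\lambda x))\,\d\lambda=\eta_1-\eta_0$. This field and all its derivatives are bounded by
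$C(1+|x|)\int_1^2e^{-\lambda|x|}\,\d\lambda\le C\eta(x)$. Write $k=\nabla\Gamma$ with $\Gamma$ vanishing at infinity, so that also $|\Gamma|\le C\eta$. Then $\Gamma_j:=\ell_j^{2-d}\Gamma(\cdot/\ell_j)$ satisfies
\[
\Delta\Gamma_j=\eta_{j+1}-\eta_j,\qquad\Gamma_j=O_j(\ell_j^2\eta_j).
\]

\begin{lemma}[Velocity increments are time derivatives]\label{lem:corrector}
The corrector $m_j:=(\nabla\Gamma_j*\rho)/p_j$ satisfies
\begin{equation}\label{eq:m}
m_j=O_j(\ell_j),\qquad m_j=O_j(\ell_j^2U_j),\qquad\partial_tm_j=O_j(V_j).
\end{equation}
Moreover,
\begin{equation}\label{eq:r}
r_j:=\partial_tm_j+b_{j+1}-b_j=O_j\bigl(\ell_j(V_jU_j+Z_j)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The first two bounds follow from \eqref{eq:rule} and the identity $\nabla\Gamma_j*\rho=\Gamma_j*(u\rho)$. The continuity equation gives $\partial_tp_j/p_j=O_j(V_j/\ell_j)$ and
\[
\partial_tm_j=-\frac{\nabla^2\Gamma_j*(\rho v)}{p_j}-m_j\frac{\partial_tp_j}{p_j},
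\]
which proves the third bound. By \eqref{eq:curl}, the $i$th component of $\nabla^2\Gamma_j*(\rho v)$ is
\[
\sum_k\partial_k\Gamma_j*\partial_i(\rho v^k)=\Delta\Gamma_j*(\rho v^i)+\sum_k\partial_k\Gamma_j*(\rho\omega_{ik}).
\]
Since $\Delta\Gamma_j*(\rho v)=p_{j+1}b_{j+1}-p_jb_j$, it follows that
\[
r_j=-\frac{p_{j+1}-p_j}{p_j}\,b_{j+1}-\frac{(\rho\omega)*\nabla\Gamma_j}{p_j}-m_j\frac{\partial_tp_j}{p_j}.
\]
Here $p_{j+1}-p_j=\sum_k\partial_k\Gamma_j*(u^k\rho)$. Thus the first and third terms are $O_j(\ell_jU_jV_j)$, and the second is $O_j(\ell_jZ_j)$.
\end{proof}

We now switch the corrector off where it is too large. The cutoff must be differentiable in time, so we base it on $m_j$ rather than on $U_j$.

\begin{lemma}[Truncated corrector]\label{lem:truncated}
For every $j\ge0$ and $0<\delta\le1$ there is a map $\Phi_j(t,\cdot):\R^d\to\R^d$ such that
\begin{equation}\label{eq:Phi}
|\nabla^n(\Phi_j-\id)|\le C\ell_j^{1-n}\min\{\delta,\ell_jU_j\},\qquad n=0,1,2,
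\end{equation}
and such that $R_j:=(\partial_t+b_{j+1}\cdot\nabla)\Phi_j-b_j\circ\Phi_j$ satisfies
\begin{equation}\label{eq:R}
\ell_j^{-1}|R_j|+|\nabla R_j|\le C\Bigl(V_jU_j+Z_j+\ell_j^{-1}V_j\mathbf 1_{\{C\ell_jU_j\ge\delta\}}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a smooth measure of size.} Define
\[
q_j:=\eta_{j+4}*\sum_{n=0}^{d+2}\ell_j^{2n-2}|\nabla^nm_j|^2,\qquad a_j:=\sqrt{q_j}.
\]
Sobolev embedding on $B(x,\ell_j)$ gives
\begin{equation}\label{eq:size}
|\nabla^nm_j|\le C\ell_j^{1-n}a_j,\qquad n=0,1,2 .
\end{equation}
The kernel $\eta_{j+4}$ decays like $e^{-16|x|/\ell_j}$. Hence \eqref{eq:slow} gives $\eta_{j+4}*g^2\le Cg^2$ for $g=U_j$ and $g=V_j$. Using \eqref{eq:kernel} and \eqref{eq:m}, we obtain
\begin{equation}\label{eq:q}
a_j\le C\ell_jU_j,\qquad q_j=O_j(q_j),\qquad\partial_tq_j=O_j(a_jV_j/\ell_j).
\end{equation}
In the last two bounds the spatial derivatives fall on $\eta_{j+4}$, and the last also uses the Cauchy--Schwarz inequality.

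\medskip\noindent
\emph{Step 2: the cutoff.} Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Set
\[
\chi_j:=\chi(q_j/\delta^2),\qquad\Phi_j:=\id+\chi_jm_j .
\]
By \eqref{eq:q}, $\chi_j=O_j(1)$ and $\partial_t\chi_j=O_j(V_j/(\ell_j\delta))$. Since $\chi_j$ is supported in $\{a_j\le2\delta\}$, \eqref{eq:size} and \eqref{eq:q} give \eqref{eq:Phi}.

\medskip\noindent
\emph{Step 3: the remainder.} By the definition of $r_j$,
\[
R_j=(1-\chi_j)(b_{j+1}-b_j)+m_j\,\partial_t\chi_j+\chi_jr_j+b_{j+1}\cdot\nabla(\chi_jm_j)+(b_j-b_j\circ\Phi_j).
\]
We estimate $\ell_j^{-1}|f|+|\nabla f|$ for each term $f$. The first two terms vanish on the open set $\{a_j<\delta\}$, and they contribute at most $CV_j/\ell_j$ elsewhere. For the second term, this uses \eqref{eq:size} and the bound $a_j\le2\delta$ on its support. As $a_j\ge\delta$ implies $C\ell_jU_j\ge\delta$, these terms account for the last term of \eqref{eq:R}.

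The third term contributes $C(V_jU_j+Z_j)$ by \eqref{eq:r}, and the fourth contributes $CV_jU_j$ by \eqref{eq:Phi}. For the fifth, $|\Phi_j-\id|\le C\ell_j$, so the mean value theorem and \eqref{eq:slow} give the bound
\[
C\ell_j^{-2}V_j|\Phi_j-\id|+C\ell_j^{-1}V_j|D\Phi_j-I|\le CV_jU_j .\qedhere
\]
\end{proof}

On compact sets, $V_j(t,\cdot)$ is bounded by a multiple of $\int|v_t|\,\d\rho_t$. Thus $m_j$, $q_j$ and $\Phi_j$ belong to $W^{1,1}(0,T;C^n(Q))$ for every closed ball $Q$ and every $n$. This justifies the chain rule for finite compositions of the maps $\Phi_j$, and for their evaluation along absolutely continuous curves.

\subsection{Composition across scales}

\begin{proposition}[Normal form]\label{prop:normal}
There is $c_0=c_0(d)>0$ with the following property. Let $i\ge0$, and let $\delta_j>0$ satisfy $\sum_{j\ge i}\delta_j\le c_0$. Define
\[
L_j:=VU+Z_j+2^jV\,\mathbf 1_{\{2^j\le CU/\delta_j\}} .
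\]
For each $n>i$ there is a map $F_n(t,\cdot)$ with
\begin{equation}\label{eq:F}
|DF_n-I|\le\tfrac12,\qquad|F_n-\id|\le\min\{\ell_i,C\ell_i^2U\},
\end{equation}
such that
\begin{equation}\label{eq:normal}
(\partial_t+v\cdot\nabla)F_n=b_i\circ F_n+\sum_{j=i}^{n-1}g_{j,n}+DF_n\,(v-b_n),
\end{equation}
where, for all $x,y$,
\begin{equation}\label{eq:g}
|g_{j,n}(x)|\le C\ell_jL_j(x),\qquad
|g_{j,n}(x)-g_{j,n}(y)|\le C\bigl(L_j(x)+L_j(y)\bigr)\min\{|x-y|,\ell_j\}.
\end{equation}
\end{proposition}

\begin{proof}
Take $\Phi_j$ from Lemma~\ref{lem:truncated} with $\delta=\delta_j$. Set
\[
F_j:=\Phi_i\circ\dots\circ\Phi_{j-1},\qquad\Theta_j:=\Phi_j\circ\dots\circ\Phi_{n-1},
\]
where an empty composition is the identity. The finest scale acts first. By \eqref{eq:Phi}, if $c_0$ is small, the derivatives of all these maps are within $e^{Cc_0}-1\le\frac12$ of $I$, and $|\Theta_j-\id|\le\ell_j$. Using \eqref{eq:Phi} and \eqref{eq:slow},
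\[
|F_n(x)-x|\le\sum_{j=i}^{n-1}C\ell_j^2U_j(\Theta_{j+1}(x))\le C\ell_i^2U(x).
\]
This proves \eqref{eq:F}. From $F_{j+1}=F_j\circ\Phi_j$ we get
\[
\|D^2F_{j+1}\|_\infty\le(1+C\delta_j)^2\|D^2F_j\|_\infty+C\delta_j/\ell_j,
\]
and therefore $\|D^2F_j\|_\infty\le C/\ell_j$.

The chain rule and the definition of $R_j$ give
\[
(\partial_t+b_{j+1}\cdot\nabla)F_{j+1}=\bigl[(\partial_t+b_j\cdot\nabla)F_j\bigr]\circ\Phi_j+(DF_j\circ\Phi_j)R_j .
\]
Iterating from $F_i=\id$ proves \eqref{eq:normal}, with
\[
g_{j,n}:=\bigl[(DF_j\circ\Phi_j)R_j\bigr]\circ\Theta_{j+1}.
\]
The map $\Theta_{j+1}$ sends $B(x,\ell_j)$ into $B(x,2\ell_j)$. By \eqref{eq:R}, \eqref{eq:slow} and the derivative bounds just proved,
\[
\ell_j^{-1}|g_{j,n}|+|\nabla g_{j,n}|\le CL_j(x)\qquad\text{on }B(x,\ell_j).
\]
To obtain \eqref{eq:g}, use the gradient bound when $|x-y|<\ell_j$ and the size bound at both points otherwise.
\end{proof}

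\section{Uniqueness and recovery of particle paths}\label{sec:recovery}

We use the normal form twice. Starting at scale one, it compares two trajectories of the same field. Starting at a small scale, it compares a trajectory with the coarse velocity.

\subsection{Uniqueness}

\begin{theorem}[Trajectories of finite-energy pairs do not branch]\label{thm:branch}
Let $(\rho,v)$ be a finite-energy pair. There is a Borel function $G\ge0$ in $L^1(\brho)$ with the following property: if two integral curves of $v$ satisfy
\begin{equation}\label{eq:good}
\int_0^TG(t,\gamma(t))\,\d t<\infty
\end{equation}
and agree at one time, then they agree at all times.

Consequently there is exactly one lift along $v$. It has the form $X_\#\rho_0$ with $X_0=\id$, and there is a set of full $\rho_0$-measure on which every $X_t$ is injective.
\end{theorem}

\begin{proof}
\emph{Step 1: summation over scales.} Fix $N\ge1$ and apply Proposition~\ref{prop:normal} with
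\[
i=0,\qquad\delta_j=\frac{c_0N}{2(N+j)^2}.
\]
Put $w_j:=\min\{1,2^{N-j}\}$. Then $\sum_jw_j=N+2$ and
\[
\min\{|x-y|,\ell_j\}\le w_j\bigl(|x-y|+2^{-N}\bigr).
\]
For $j\le N$ we have $\delta_j^{-1}\le CN$, and summing a geometric series gives
\[
\sum_{j\le N}2^j\mathbf 1_{\{2^j\le CU/\delta_j\}}\le CNU .
\]
For the remaining scales,
\[
\sum_{j>N}w_j2^j\mathbf 1_{\{2^j\le CU/\delta_j\}}\le CU\sum_{j>N}2^{N-j}\frac{(N+j)^2}{N}\le CNU .
\]
Also $|b_0(F_n(x))-b_0(F_n(y))|\le C(V(x)+V(y))|x-y|$, by \eqref{eq:F}, \eqref{eq:slow} and the bound $b_0=O_0(V_0)$. Hence the field $B_n:=b_0\circ F_n+\sum_{j<n}g_{j,n}$ satisfies
\begin{equation}\label{eq:two-point}
|B_n(x)-B_n(y)|\le CN\bigl(G_N(x)+G_N(y)\bigr)\bigl(|x-y|+2^{-N}\bigr)
\end{equation}
uniformly in $n$, where
\[
G_N:=V+VU+\frac1N\sum_{j\ge0}w_jZ_j .
\]

\medskip\noindent
\emph{Step 2: choice of $G$.} By Lemma~\ref{lem:averages} and \eqref{eq:integrable}, $G_N\to V+VU+|\omega|$ and $b_n\to v$ in $L^1(\brho)$. Choose subsequences $N_k$ and $n_k$ along which the errors are summable. Then
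\[
G:=\sup_kG_{N_k}+\sum_k|v-b_{n_k}|
\]
belongs to $L^1(\brho)$.

\medskip\noindent
\emph{Step 3: comparison of two curves.} Let $\gamma$ and $\tilde\gamma$ satisfy \eqref{eq:good} and agree at time $t_0$. On the torus, choose representatives in $\R^d$ that agree at $t_0$. Fix $N$ in the sequence $(N_k)$, and set
\[
z(t):=F_n(t,\gamma(t))-F_n(t,\tilde\gamma(t)),\qquad H(t):=G(t,\gamma(t))+G(t,\tilde\gamma(t)).
\]
Then $z(t_0)=0$, and $|\gamma-\tilde\gamma|\le2|z|$ by \eqref{eq:F}. Equations \eqref{eq:normal} and \eqref{eq:two-point} give
\[
|\dot z|\le CNH\bigl(|z|+2^{-N}\bigr)+\tfrac32|v-b_n|(t,\gamma)+\tfrac32|v-b_n|(t,\tilde\gamma).
\]
By \eqref{eq:good}, the time integrals of the last two terms tend to zero along $n=n_k$. Gr\"onwall's inequality therefore yields, on every interval $J$ containing $t_0$,
\[
\sup_J|\gamma-\tilde\gamma|\le2^{1-N}\exp\Bigl(CN\int_JH\,\d t\Bigr).
\]
Take a neighborhood $J$ of $t_0$ with $C\int_JH<\log2$, and let $N\to\infty$ along $(N_k)$. The curves agree on $J$. The set of times at which they agree is thus open and closed in $[0,T]$.

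\medskip\noindent
\emph{Step 4: the flow.} Let $\mathcal C$ be the Borel set of integral curves satisfying \eqref{eq:good}. Every lift along $v$ is concentrated on $\mathcal C$, because the expectation of the integral in \eqref{eq:good} is $\int G\,\d\brho$. At least one such lift exists. Each evaluation map $\gamma\mapsto\gamma(t)$ is injective on $\mathcal C$. By the Lusin--Souslin theorem, evaluation at time zero has a Borel image and a Borel inverse $X$. Every lift along $v$ therefore equals $X_\#\rho_0$.
\end{proof}

\begin{theorem}[The least-action realization is a unique flow]\label{thm:main}
Let $\rho$ be a measure flow on $\R^d$ or $\T^d$ with $\mathcal A[\rho]+\mathcal I[\rho]<\infty$. Then $\rho$ has exactly one lift of least action, and this lift is deterministic. Its flow maps are injective on a set of full measure, satisfy $(X_t)_\#\rho_0=\rho_t$, and solve
\[
X_t(x)=x+\int_0^tv(\tau,X_\tau(x))\,\d\tau\qquad\text{for $\rho_0$-a.e.\ $x$ and all $t$},
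\]
where $v$ is the canonical velocity.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:canonical} and~\ref{lem:least} with Theorem~\ref{thm:branch}.
\end{proof}

\begin{remark}[Boxes with zero flux]
The theorem also holds on a box, with the Fisher information computed in its interior. Even reflection turns a measure flow on the box into one on a flat torus, where the proof is unchanged. Symmetrizing a lift and folding it back both preserve its action. Every least-action lift on the box therefore symmetrizes to the unique deterministic one on the torus.
\end{remark}

\begin{corollary}[Compositions of optimal maps]\label{cor:chain}
Under the assumptions of Theorem~\ref{thm:main}, consider partitions of $[0,T]$ with mesh tending to zero, at whose nodes $\rho_t$ is absolutely continuous. Compose the quadratic optimal maps between consecutive nodes, and interpolate along geodesics. The resulting trajectories converge to $X$, uniformly in time, in $\rho_0$-measure.
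\end{corollary}

\begin{proof}
Their laws have action $\sum_kW_2^2(\rho_{t_k},\rho_{t_{k+1}})/(t_{k+1}-t_k)\le\mathcal A[\rho]$, so they are tight. Every limit point is a lift of $\rho$, and its action is at most $\mathcal A[\rho]$ by lower semicontinuity. It therefore equals $X_\#\rho_0$. Apply Lemma~\ref{lem:maps}.
\end{proof}

\subsection{Stability under weak convergence}

Coarse velocities need not approximate $v$ at any fixed rate. The next estimate shows that they nevertheless predict the displacement of particles at a rate that depends only on the energy.

\begin{proposition}[Particles follow the coarse velocity]\label{prop:coarse}
Let $P$ be the lift along a finite-energy pair. For every $i\ge0$,
\[
\E_P\sup_{t\in[0,T]}\Bigl|\gamma(t)-\gamma(0)-\int_0^tb_i(\tau,\gamma(\tau))\,\d\tau\Bigr|\le C\ell_i(1+\mathcal E).
\]
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:normal} with $\delta_j=\frac12c_0(1+j-i)^{-2}$. Then $L_j\le CVU/\delta_j+Z_j$. By \eqref{eq:F} and \eqref{eq:slow}, $|b_i\circ F_n-b_i|\le C\ell_iVU$. Thus
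\[
|(\partial_t+v\cdot\nabla)F_n-b_i|\le C\ell_iVU+C\sum_{j\ge i}\ell_jZ_j+\tfrac32|v-b_n| .
\]
Integrate along $\gamma$, use $|F_n-\id|\le\ell_i$, and take expectations. The claim follows from \eqref{eq:integrable} as $n\to\infty$.
\end{proof}

\begin{theorem}[Weak stability of particle paths]\label{thm:stability}
Let $(\rho^k,v^k)$ and $(\rho,v)$ be finite-energy pairs with uniformly bounded energies. Suppose that $\rho^k_t\to\rho_t$ narrowly for every $t$, and that $\rho^kv^k\to\rho v$ in distributions. Then the lifts along $v^k$ converge narrowly to the lift along $v$.
\end{theorem}

\begin{proof}
The lifts have bounded action and tight initial laws, so they are tight. Let $P$ be a limit point. It is a lift of $\rho$. By Skorokhod's theorem, we may realize the convergent subsequence by random curves with $\gamma^k\to\gamma$ uniformly, almost surely.

Fix $i$. The functions $p_i^k$ are equicontinuous, so they converge locally uniformly to $p_i>0$. The fluxes $J^k:=\eta_i*(\rho^kv^k)$ are bounded in $L^2(0,T;C^1_b)$. For each $x$, they converge weakly in $L^2(0,T)$ to $J:=\eta_i*(\rho v)$. Approximating $\gamma$ uniformly by step functions shows that $J^k(t,\gamma^k(t))$ converges weakly in $L^2(0,T)$ to $J(t,\gamma(t))$. Since $b_i^k=J^k/p_i^k$, almost surely
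\[
\int_0^tb_i^k(\tau,\gamma^k(\tau))\,\d\tau\longrightarrow\int_0^tb_i(\tau,\gamma(\tau))\,\d\tau\qquad\text{for every }t .
\]
By Fatou's lemma, $P$ satisfies the estimate of Proposition~\ref{prop:coarse}, with the common bound on the energies. Now let $i\to\infty$. Since $b_i\to v$ in $L^1(\brho)$, the measure $P$ is a lift along $v$. Theorem~\ref{thm:branch} identifies it uniquely.
\end{proof}

We now impose the two-sided density bounds that define admissible states in \citet{MdH}. Convergence of the laws alone is then sufficient.

\begin{corollary}[Recovery of particle paths]\label{cor:recovery}
For $M\ge1$, let $\mathcal K_M$ be the set of measure flows on $\T^d$ with
\[
M^{-1}\le\rho_t\le M\quad\text{for all }t,\qquad\mathcal A[\rho]+\mathcal I[\rho]\le M .
\]
There is a nondecreasing function $\varpi$, depending only on $d,T,M$, with $\varpi(0+)=0$, such that the least-action flows of any $\rho,\tilde\rho\in\mathcal K_M$ satisfy
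\[
\int\sup_{t\in[0,T]}\dist\bigl(X_t(x),\tilde X_t(x)\bigr)\,\d\nu_0(x)\le\varpi\Bigl(\int_0^TW_2(\rho_t,\tilde\rho_t)\,\d t\Bigr).
\]
\end{corollary}

\begin{proof}
Flows in $\mathcal K_M$ satisfy $W_2^2(\rho_t,\rho_\tau)\le M|t-\tau|$. By the Arzel\`a--Ascoli theorem and lower semicontinuity of $\mathcal A$ and $\mathcal I$, the set $\mathcal K_M$ is compact for uniform convergence in $W_2$. The integrated distance therefore induces the same topology, and it suffices to prove that $\rho\mapsto X$ is continuous.

Let $\rho^k\to\rho$ in $\mathcal K_M$. The densities converge in $L^2(0,T;H^{-1})$ and are bounded in $L^2(0,T;H^1)$. By interpolation they converge strongly in $L^2$. The canonical velocities $v^k$ are gradients, bounded in $L^2$. If $\bar v$ is a weak limit point, then $\bar v$ is a gradient and $\rho^kv^k\to\rho\bar v$ in distributions along a subsequence. Hence $\bar v$ is the canonical velocity of $\rho$. Theorem~\ref{thm:stability} and Lemma~\ref{lem:maps} complete the proof.
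\end{proof}

\begin{remark}[Interpretation]
On $\mathcal K_M$, the argument of $\varpi$ is bounded by a multiple of $\|h-\tilde h\|_{L^2(0,T;L^2(\nu_0))}$, the norm in which \citet{MdH} estimate reconstruction errors. Any consistent reconstruction that stays in $\mathcal K_M$ therefore recovers the particle paths.

It need not recover the velocity in $L^2$. For example, the densities $1+k^{-1}\cos2\pi(kx_1-k^2t)$, $k\ge2$, stay in one class $\mathcal K_M$ and converge to the constant flow. Their actions tend to $T/2$, while their flow maps tend to the identity.
\end{remark}

\subsection{Example: Bohmian trajectories in the energy space}

Let $\mathsf V$ be a real potential on $\R^d$ such that $|\mathsf V|$ is form-bounded by $-\frac12\Delta$ with relative bound less than one. This includes many-body Coulomb potentials. The form sum $\mathsf H=-\frac12\Delta+\mathsf V$ has form domain $H^1(\R^d)$.

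\begin{corollary}[Bohmian flow for finite-energy states]\label{cor:bohm}
Let $\Psi_0\in H^1(\R^d)$ have unit $L^2$ norm, and let $\Psi_t=e^{-it\mathsf H}\Psi_0$. On every interval $[0,T]$ there is exactly one path law with marginals $|\Psi_t|^2$ that is concentrated on solutions of
\[
\dot\gamma(t)=\operatorname{Im}\frac{\nabla\Psi_t}{\Psi_t}(\gamma(t)).
\]
It is induced by a deterministic flow that is injective on a set of full measure.
\end{corollary}

\begin{proof}
We have $\Psi\in C([0,T];H^1)\cap C^1([0,T];H^{-1})$. Set $\rho=|\Psi|^2$, $v=\operatorname{Im}(\nabla\Psi/\Psi)$ and $u=2\operatorname{Re}(\nabla\Psi/\Psi)$, with $v=u=0$ where $\Psi=0$. Testing the Schr\"odinger equation against $\varphi\Psi$, for real $\varphi\in C_c^\infty$, gives the continuity equation. By smooth approximation in $H^1$,
\[
\nabla\rho=u\rho,\qquad\partial_i(\rho v^k)-\partial_k(\rho v^i)=2\operatorname{Im}\bigl(\partial_i\overline\Psi\,\partial_k\Psi\bigr).
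\]
Since $\nabla\Psi=0$ a.e.\ on $\{\Psi=0\}$, the last expression has the form $\rho\omega_{ik}$. Moreover, $\rho(|v|^2+|u|^2+|\omega|)\le C|\nabla\Psi|^2$. Thus $(\rho,v)$ is a finite-energy pair, and Theorem~\ref{thm:branch} applies.
\end{proof}

\section{Failure of recovery below one derivative}\label{sec:failure}

In this section $\Omega=\T^d$ and $d\ge2$. A \emph{loop} is a measure flow that starts and ends at $\nu_0$. We first construct smooth loops that move particles according to one binary digit of their position. Infinite sequences of these loops erase a digit, and their time reversals replace it by a random one.

Let $\beta_n(y)\in\{0,1\}$ be the $n$th binary digit of $y\in\R/\mathbb Z$. Fix a large integer $K$. For $n\ge1$ define $\eps_n$, the integer $n^+$, and $\theta_n$ by
\[
\eps_n:=2^{-K-4\lceil\log_2n\rceil},\qquad2^{-n^+}:=\eps_n2^{-n},\qquad\theta_n:=\sum_{m\ge n}\eps_m .
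\]
Then $\sum_n\theta_n\le C2^{-K}$. Constants $C$ and $O(\cdot)$ bounds are independent of $K$, while $C_K$ may depend on $K$ and $T$.

\subsection{Shears from travelling waves}

\begin{lemma}[Strokes]\label{lem:stroke}
For $n\ge1$ and distinct coordinates $i,j$, there is a smooth loop on $[0,1]$, constant near both endpoints, whose density and canonical velocity satisfy
\begin{equation}\label{eq:stroke-bounds}
|\rho-1|\le\min\{\tfrac12,C_Kn^42^{-n}\},\qquad|\nabla\rho|\le C_Kn^{12},\qquad|v|\le C_Kn^{-4}.
\end{equation}
Its time-one map $S$ preserves $\nu_0$, and outside a set of measure $C\eps_n$,
\begin{equation}\label{eq:stroke}
S(x)=x+2^{-n}\beta_{n^+}(x_j)\,\e_i+O\bigl(\eps_n2^{-n^+}\bigr).
\end{equation}
We call this loop the stroke $(n;i,j)$, and $n$ its index.
\end{lemma}

\begin{proof}
Take $i=1$ and $j=2$. All functions below depend only on $(x_1,x_2)$ and on time. Put
\[
\ell:=2^{-n^+},\qquad\lambda:=\eps_n\ell,\qquad a:=\min\{\eps_n,2^{-n}/\eps_n\}.
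\]
Mollify $\beta_{n^+}$ at scale $\lambda$ to obtain a $2\ell$-periodic function $\tilde\beta$ that agrees with $\beta_{n^+}$ at distance at least $\lambda$ from $\ell\mathbb Z$. Set
\[
\phi(x):=\frac{a\lambda}{2\pi}\sin\Bigl(\frac{2\pi x_1}{\lambda}\Bigr)\tilde\beta(x_2),
\]
so that $|\nabla^k\phi|\le Ca\lambda^{1-k}$ for $k\le3$.

\medskip\noindent
\emph{Step 1: an invariant density.} For large $K$, the first component of $\e_1+\nabla\phi$ is at least $\frac12$. The method of characteristics gives a unique smooth positive solution on $\R^2$ of
\[
\nabla\cdot\bigl(w(\e_1+\nabla\phi)\bigr)=0,\qquad w=1\ \text{ on }\{x_1=0\}.
\]
Reflection in either of the lines $x_1=0$ and $x_1=\lambda/2$ sends the field $\e_1+\nabla\phi$ to its negative. The reflection of $w$ therefore solves the same equation and agrees with $w$ on that line. By uniqueness, $w$ is invariant under both reflections, so it is $\lambda$-periodic in $x_1$. It is also $2\ell$-periodic in $x_2$. Rescaling by $\lambda$ and integrating along characteristics over one period gives
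\[
|w-1|+\lambda|\nabla w|\le Ca .
\]
Divide $w$ by its mean. This preserves the equation and the estimate.

\medskip\noindent
\emph{Step 2: the drift.} Choose $L$ so that $L(1-\sqrt{1-a^2})=2^{-n}$. Then $L\le2^{1-n}a^{-2}$. The travelling wave
\[
\rho_t(x)=w(x-Lt\e_1),\qquad v_t(x)=-L\nabla\phi(x-Lt\e_1),\qquad0\le t\le1,
\]
solves the continuity equation. Its velocity is a gradient, hence canonical, and $|v|\le C2^{-n}/a$. Particles in a strip where $\tilde\beta=0$ stay at rest. Particles in a strip where $\tilde\beta=1$ move parallel to $\e_1$, and $y=x_1-Lt$ solves
\[
\dot y=-L\bigl(1+a\cos(2\pi y/\lambda)\bigr).
\]
One period of this equation takes time $\lambda/(L\sqrt{1-a^2})$. The displacement of these particles is therefore
\[
L\bigl(1-\sqrt{1-a^2}\bigr)+O(\lambda)=2^{-n}+O(\lambda).
\]

\medskip\noindent
\emph{Step 3: closing the loop.} Before the wave, interpolate linearly from $1$ to $w$. After it, interpolate linearly from $w(\cdot-L\e_1)$ to $1$. During the first interpolation, the potential is $2\ell$-periodic and solves
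\[
-\nabla\cdot\bigl((1+t(w-1))\nabla\psi\bigr)=w-1 .
\]
After rescaling by $\ell$, the coefficient is uniformly elliptic and bounded in $C^1$, because $\ell|\nabla w|\le Ca/\eps_n\le C$. The elliptic gradient estimate gives $|\nabla\psi|\le Ca\ell\le C\lambda$. The second interpolation obeys the same bound.

Reparametrize the three pieces so that each is constant near its endpoints. Then \eqref{eq:stroke} holds whenever $\dist(x_2,\ell\mathbb Z)\ge C\lambda$, which excludes a set of measure $C\eps_n$. The bounds \eqref{eq:stroke-bounds} follow from the definition of $a$, together with
\[
a/\lambda\le\eps_n^{-3},\qquad 2^{-n}/a=\max\{2^{-n}/\eps_n,\eps_n\}.\qedhere
\]
\end{proof}

\begin{lemma}[Concatenation]\label{lem:concat}
Consider a countable ordered family of strokes and time-reversed strokes in which each index $n$ occurs at most $Cn$ times. They can be run in order within $[0,T]$, giving a loop with continuous canonical velocity and $\frac12\le\rho\le\frac32$. Its Bayes Hilbert coordinate belongs to $C([0,T];C^\alpha)$ for every $\alpha<1$, and
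\begin{equation}\label{eq:modulus}
|h(t,x)-h(t,y)|\le C_K|x-y|\log^{12}\frac1{|x-y|},\qquad0<|x-y|\le\tfrac12 .
\end{equation}
\end{lemma}

\begin{proof}
Give each stroke of index $n$ a time interval of length $cn^{-3}$, with $c$ chosen so that the lengths sum to $T$. Start each interval at the sum of the lengths of its predecessors. Set $\rho=1$ and $v=0$ at all remaining times.

During a stroke of index $n$, \eqref{eq:stroke-bounds} gives $|v|\le C_K/n$ and $\|\rho-1\|_{C^\alpha}\le C_Kn^{12}2^{-(1-\alpha)n}$. The time supports are disjoint, so the sums defining $\rho-1$ and $v$ converge uniformly in these norms. The continuity equation passes to the limit, and $v_t$ is a gradient at every time. Finally,
$|\rho_t(x)-\rho_t(y)|\le C_Kn^{12}\min\{2^{-n},|x-y|\}$ during that stroke, which implies \eqref{eq:modulus}.
\end{proof}

\subsection{Erasing and replacing digits}

Fix $m\ge1$ and a coordinate $j$. Let $n_0=m$ and $n_{k+1}=n_k^+$. Let $i_0=j,i_1,i_2,\dots$ alternate between $j$ and one other coordinate. The \emph{cascade} $(m,j)$ is the concatenation of the strokes $(n_k;i_k,i_{k+1})$, $k\ge0$. Its velocity is bounded, and it is smooth before the final time. Every initial point $x$ therefore has a unique trajectory. We denote its endpoint by $Y(x)$. The map $Y$ preserves $\nu_0$, being a pointwise limit of maps that do.

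\begin{lemma}[A cascade erases a digit]\label{lem:cascade}
Let $x$ have law $\nu_0$. Then $\dist(Y(x),x)\le C2^{-m}$ with probability at least $1-C\theta_m$, and
\begin{equation}\label{eq:erase}
\E\,\bigl|\E\bigl[(-1)^{\beta_m(x_j)}\,\big|\,Y(x)\bigr]\bigr|\le C\theta_m .
\end{equation}
\end{lemma}

\begin{proof}
Let $x^k$ be the position after $k$ strokes. Each $x^k$ is uniform. Put $\sigma_k(y):=(-1)^{\beta_{n_k}(y_{i_k})}$, and fix a large constant $C'$. Outside an event of probability $C\theta_m$, the approximation \eqref{eq:stroke} holds for every stroke, and for every $k$
\[
\dist(x^k_{i_k},2^{-n_k}\mathbb Z)\ge C'\eps_{n_k}2^{-n_k},\qquad
\dist(x^k_{i_{k+1}},2^{-n_{k+1}}\mathbb Z)\ge C'\eps_{n_k}2^{-n_{k+1}} .
\]
We work outside this event. Summing \eqref{eq:stroke} gives $\dist(x^l,x^k)\le C2^{-n_k}$ for $l\ge k$, which proves the first claim. Moreover, $\sigma_{k+1}(x^{k+1})=\sigma_{k+1}(x^k)$, and for $l>k$,
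\[
x^l_{i_k}=x^k_{i_k}+2^{-n_k}\beta_{n_{k+1}}(x^k_{i_{k+1}})+O(\eps_{n_k}2^{-n_k}).
\]
Adding $2^{-n_k}$ flips the digit $\beta_{n_k}$, and the error does not change it. Hence $\sigma_k(x^k)=\sigma_k(x^l)\,\sigma_{k+1}(x^{k+1})$. Iteration gives
\[
\sigma_0(x)=\Sigma_l(x^l),\qquad\Sigma_l:=\sigma_0\sigma_1\cdots\sigma_l .
\]
The functions $\Sigma_l$ are orthonormal, so they tend weakly to zero. For continuous $f$ with $|f|\le1$, it follows that
\[
\bigl|\E[\sigma_0(x)f(Y(x))]\bigr|=\lim_l\bigl|\E[\sigma_0(x)f(x^l)]\bigr|\le\lim_l\Bigl|\int\Sigma_lf\,\d\nu_0\Bigr|+C\theta_m=C\theta_m .
\]
Taking the supremum over $f$ proves \eqref{eq:erase}.
\end{proof}

The \emph{kick} $(n,i)$ consists of the cascade $(n^+,j)$, then its time reversal, then the stroke $(n;i,j)$, where $j\ne i$. The \emph{mixer} runs all kicks $(n,i)$, with $n\ge1$ and $1\le i\le d$, in lexicographic order. A stroke of index $m$ occurs in it at most $2dm$ times, so Lemma~\ref{lem:concat} applies.

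\begin{lemma}[Almost independent endpoints]\label{lem:mixer}
The mixer has a least-action lift whose endpoint law is within $C2^{-K}$ of $\nu_0\otimes\nu_0$ in total variation.
\end{lemma}

\begin{proof}
Start from a uniform point $y_0$. During a forward cascade or a single stroke, follow the unique trajectory. At the start of a reversed cascade, let $z$ be the current position. Sample $x'$ from the conditional law of a uniform point given $Y(x')=z$, using fresh randomness, and follow the cascade trajectory of $x'$ backward. This process has the required marginals. Its paths are uniformly Lipschitz, so they extend to the final time and are integral curves. By Lemma~\ref{lem:least}, it has least action.

Let $y_k$ be the position after the $k$th kick, and let $(n,i)$ be that kick. By Lemmas~\ref{lem:stroke} and~\ref{lem:cascade}, outside an event of probability $C\theta_n$,
\begin{equation}\label{eq:kick}
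y_k=y_{k-1}+2^{-n}B\,\e_i+O(\eps_n2^{-n}),\qquad B:=\beta_{n^+}(x'_j).
\end{equation}
The bit $B$ is almost fair given the past, since \eqref{eq:erase} gives
\begin{equation}\label{eq:fair}
\E\,\bigl|\E[(-1)^B\mid y_0,y_{k-1}]\bigr|\le C\theta_n .
\end{equation}

We compare the process with one driven by exact fair bits. Let $\xi_k$ be the sum of $2^{-n'}B_{n',i'}\e_{i'}$ over all kicks $(n',i')$ after the $k$th, where the $B_{n',i'}$ are independent fair bits. Then $\xi_0$ is uniform on the torus, and $\xi_k$ is uniform on a box with sides between $2^{-n}$ and $2^{1-n}$. For continuous $f$ with $|f|\le1$, set $f_k(x,y):=\E f(x,y+\xi_k)$. This function is $C2^n$-Lipschitz in $y$, and
\[
f_{k-1}(x,y)=\tfrac12f_k(x,y)+\tfrac12f_k(x,y+2^{-n}\e_i).
\]
Thus \eqref{eq:kick} and \eqref{eq:fair} imply
\[
\bigl|\E f_k(y_0,y_k)-\E f_{k-1}(y_0,y_{k-1})\bigr|\le C\theta_n .
\]
Now sum over $k$. We have $f_k\to f$ uniformly, $\E f_0(y_0,y_0)=\int f\,\d(\nu_0\otimes\nu_0)$, and $\sum_n\theta_n\le C2^{-K}$. The claim follows by taking the supremum over $f$.
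\end{proof}

\subsection{Sharpness of the threshold}

\begin{theorem}[Loss of particle paths below one derivative]\label{thm:counter}
Let $d\ge2$ and $\eps>0$. There is a loop $\rho_t=\rho_{h(t)}$ on $\T^d$, with $\frac12\le\rho\le\frac32$ and continuous canonical velocity, that has the following properties.
\begin{enumerate}
\item[(i)] The coordinate $h$ satisfies \eqref{eq:modulus} and belongs to $C([0,T];H^s)$ for every $s<1$.
\item[(ii)] No least-action lift is deterministic.
\item[(iii)] For every coupling $\pi$ of $\nu_0$ with itself, there is a least-action lift under which the law of $(\gamma(0),\gamma(T))$ is within $\eps$ of $\pi$ in total variation.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $K$ large. Run the time reversal of the cascade $(1,1)$, followed by two mixers. Lemma~\ref{lem:concat} gives the stated bounds and (i), since $C^\alpha\subset H^s$ for $s<\alpha$.

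Let $t_1$ be the end of the reversed cascade. Every integral curve satisfies $\gamma(0)=Y(\gamma(t_1))$, and $\gamma(t_1)$ is uniform under every lift. If a least-action lift were deterministic, a uniform point $x$ would almost surely be a function of $Y(x)$. The left side of \eqref{eq:erase} would then equal one, which is impossible for large $K$. This proves (ii).

Split the loop between the two mixers. By Lemma~\ref{lem:mixer}, the two parts have least-action lifts whose endpoint laws $\mu$ and $\mu'$ are within $\eps/2$ of $\nu_0\otimes\nu_0$. For the first part, we use that composition with a Markov kernel preserving $\nu_0$ does not increase this distance.

Let $(x,y)$ have law $\pi$, and let $z$ be uniform and independent of $(x,y)$. Both $(x,z)$ and $(z,y)$ have law $\nu_0\otimes\nu_0$. Maximal coupling, conditionally on $z$, gives $\tilde x$ and $\tilde y$ such that
\[
(\tilde x,z)\sim\mu,\qquad(z,\tilde y)\sim\mu',\qquad\mathbb P\bigl((\tilde x,\tilde y)\ne(x,y)\bigr)\le\eps .
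\]
Sample a path from each of the two lifts conditionally on these endpoints, and join the paths at $z$. The result is a lift along the canonical velocity with endpoints $(\tilde x,\tilde y)$. By Lemma~\ref{lem:least}, this proves (iii).
\end{proof}

\subsection{Interpretation}

Consider Bayes Hilbert paths on $\T^d$, $d\ge2$, with densities bounded above and below and with finite transport action. Theorems~\ref{thm:main} and~\ref{thm:counter} show that the condition
\[
\int_0^T\|h(t)\|_{H^s}^2\,\d t<\infty
\]
guarantees a deterministic least-action realization if and only if $s\ge1$. The same threshold governs uniqueness.

Stability also fails for $s<1$, even among smooth paths. Keep only the strokes of index at most $n$ in Theorem~\ref{thm:counter}. The resulting smooth paths converge in $C([0,T];H^s)$, and their velocities converge uniformly. Their flows have no subsequence that converges in measure, since a limit would be a deterministic least-action lift.

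Two questions are left open. We have not treated domains with curved boundary, and the modulus in Corollary~\ref{cor:recovery} comes from compactness and is not explicit.

\begin{thebibliography}{99}

\bibitem[Abdelgalil and Georgiou(2026a)]{AGa}
M.~Abdelgalil and T.~T. Georgiou. The holonomy of optimal mass transport: the smooth case. arXiv:2608.15585, 2026.

\bibitem[Abdelgalil and Georgiou(2026b)]{AGb}
M.~Abdelgalil and T.~T. Georgiou. A Ballantine-type factorization of diffeomorphisms. arXiv:2609.06180, 2026.

\bibitem[Aizenman(1978)]{Aizenman}
M.~Aizenman. On vector fields as generators of flows: a counterexample to Nelson's conjecture. \emph{Ann. of Math.}, 107:287--296, 1978.

\bibitem[Ambrosio(2004)]{Ambrosio}
L.~Ambrosio. Transport equation and Cauchy problem for $BV$ vector fields. \emph{Invent. Math.}, 158:227--260, 2004.

\bibitem[Ambrosio et~al.(2008)]{AGS}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

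\bibitem[Antonelli and Marcati(2009)]{AM}
P.~Antonelli and P.~Marcati. On the finite energy weak solutions to a system in quantum fluid dynamics. \emph{Comm. Math. Phys.}, 287:657--686, 2009.

\bibitem[Berndl et~al.(1995)]{Berndl}
K.~Berndl, D.~D\"urr, S.~Goldstein, G.~Peruzzi, and N.~Zangh\`{\i}. On the global existence of Bohmian mechanics. \emph{Comm. Math. Phys.}, 173:647--673, 1995.

\bibitem[Bianchini and Bonicatto(2020)]{BB}
S.~Bianchini and P.~Bonicatto. A uniqueness result for the decomposition of vector fields in $\R^d$. \emph{Invent. Math.}, 220:255--393, 2020.

\bibitem[Boubel and Juillet(2022)]{BJ}
C.~Boubel and N.~Juillet. The Markov-quantile process attached to a family of marginals. \emph{J. \'Ec. polytech. Math.}, 9:1--62, 2022.

\bibitem[Bouchut and Crippa(2013)]{BC}
F.~Bouchut and G.~Crippa. Lagrangian flows for vector fields with gradient given by a singular integral. \emph{J. Hyperbolic Differ. Equ.}, 10:235--282, 2013.

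\bibitem[Brenier(1991)]{Brenier}
Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44:375--417, 1991.

\bibitem[Carlen(1984)]{Carlen}
E.~A. Carlen. Conservative diffusions. \emph{Comm. Math. Phys.}, 94:293--315, 1984.

\bibitem[Champagnat and Jabin(2010)]{CJ}
N.~Champagnat and P.-E. Jabin. Well posedness in any dimension for Hamiltonian flows with non $BV$ force terms. \emph{Comm. Partial Differential Equations}, 35:786--816, 2010.

\bibitem[Colombo et~al.(2023)]{CCS}
M.~Colombo, G.~Crippa, and M.~Sorella. Anomalous dissipation and lack of selection in the Obukhov--Corrsin theory of scalar turbulence. \emph{Ann. PDE}, 9:21, 2023.

\bibitem[Colombo et~al.(2026)]{CHR}
M.~Colombo, E.~Hess-Childs, and K.~Rowan. Effective Lagrangian regularity and the uniqueness threshold for random H\"older velocity fields. arXiv:2608.05931, 2026.

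\bibitem[Crippa and De~Lellis(2008)]{CDL}
G.~Crippa and C.~De~Lellis. Estimates and regularity results for the DiPerna--Lions flow. \emph{J. Reine Angew. Math.}, 616:15--46, 2008.

\bibitem[Depauw(2003)]{Depauw}
N.~Depauw. Non unicit\'e des solutions born\'ees pour un champ de vecteurs $BV$ en dehors d'un hyperplan. \emph{C. R. Math. Acad. Sci. Paris}, 337:249--252, 2003.

\bibitem[DiPerna and Lions(1989)]{DL}
R.~J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. \emph{Invent. Math.}, 98:511--547, 1989.

\bibitem[Jabin(2010)]{Jabin}
P.-E. Jabin. Differential equations with singular fields. \emph{J. Math. Pures Appl.}, 94:597--621, 2010.

\bibitem[Kim and Milman(2012)]{KM}
Y.-H. Kim and E.~Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.}, 354:827--862, 2012.

\bibitem[Lisini(2007)]{Lisini}
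S.~Lisini. Characterization of absolutely continuous curves in Wasserstein spaces. \emph{Calc. Var. Partial Differential Equations}, 28:85--120, 2007.

\bibitem[Mattila(1995)]{Mattila}
P.~Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

\bibitem[McCann(2001)]{McCann}
R.~J. McCann. Polar factorization of maps on Riemannian manifolds. \emph{Geom. Funct. Anal.}, 11:589--608, 2001.

\bibitem[Mis and de~Hoop(2026)]{MdH}
S.~D. Mis and M.~V. de~Hoop. Measure flow path recovery in Bayes Hilbert spaces. arXiv:2603.20329, 2026.

\bibitem[Nakano(2026)]{Nakano}
Y.~Nakano. Continuum-marginal optimal transport: a mesh-free kernel method. arXiv:2604.24226, 2026.

\bibitem[Schiebinger et~al.(2019)]{Schiebinger}
G.~Schiebinger et~al. Optimal-transport analysis of single-cell gene expression identifies developmental trajectories in reprogramming. \emph{Cell}, 176:928--943, 2019.

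\bibitem[Teufel and Tumulka(2005)]{TT}
S.~Teufel and R.~Tumulka. Simple proof for global existence of Bohmian trajectories. \emph{Comm. Math. Phys.}, 258:349--365, 2005.

\bibitem[Valiant and Brebner(1981)]{VB}
L.~G. Valiant and G.~J. Brebner. Universal schemes for parallel communication. In \emph{Proc. 13th ACM Symposium on Theory of Computing}, pages 263--277, 1981.

\bibitem[van~den Boogaart et~al.(2014)]{vdB}
K.~G. van~den Boogaart, J.~J. Egozcue, and V.~Pawlowsky-Glahn. Bayes Hilbert spaces. \emph{Aust. N. Z. J. Stat.}, 56:171--194, 2014.

\bibitem[Zvonkin(1974)]{Zvonkin}
A.~K. Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. \emph{Math. USSR-Sb.}, 22:129--149, 1974.

\end{thebibliography}

\end{document}
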